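# A direct approach to identifiability in the single risk copula competing risks model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many competing risks studies model one risk and treat the other as a nuisance. Lo and Wilke (2022) state that the modelled margin and the parameter of an Archimedean copula are then identifiable, both for a parametric margin and for a semiparametric proportional hazards margin. We prove the parametric statement at full strength in a few lines, by evaluating one identity near time zero and at one positive time. The semiparametric statement cannot be proved as it stands, because an explicit pair of Clayton models refutes it. The same identity shows that the regression coefficients remain identifiable, and gives an additional condition under which the copula parameter and the baseline hazard are identifiable too.

**Keywords:** dependent censoring, Archimedean copula, identifiability

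## 1 Introduction

A duration often goes unobserved because a different event occurs first. Let $T$ be the latent duration of interest and $C$ the competing one, with survival functions $S$ and $R$. The data contain $X=\min\{T,C\}$, an indicator $\delta$ of which duration was shorter, and possibly covariates $z$. They do not determine $S$ unless the model is restricted (Tsiatis, 1975).

We state the outcome first and turn to the literature afterwards. Lo and Wilke (2022), henceforth LW, join $S$ and $R$ by an Archimedean copula with unknown parameter $\theta$ and leave $R$ unspecified. Their identifiability theorem has two parts. Their Proposition 1 asserts uniqueness of $\theta$ and $S$ when $S$ is parametric. Their Proposition 2 asserts the same when $S$ follows a proportional hazards (PH) model with unknown baseline. We give a simpler, self-contained proof of the first part under weaker assumptions. We do not prove the second part at full strength, because it is false. We give a counterexample and prove corrected versions.

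One established route to identifiability uses covariates. These may act on both risks through a regression structure (Heckman and Honoré, 1989; Abbring and van den Berg, 2003; Wang et al., 2015), or be excluded from one risk (Hiabu et al., 2023; Tedesco, 2026). A second route takes the copula as known and recovers the margins by the copula-graphic formula (Zheng and Klein, 1995; Rivest and Wells, 2001). A third specifies a copula family and models both margins (Czado and Van Keilegom, 2023; Deresa and Van Keilegom, 2024).

The closest work restricts one margin only. Wang (2023) treats an exponential margin, and LW extend this to general parametric families. Their proof starts from the copula-graphic integral, which assigns a curve $S_\theta$ to each $\theta$. It sharpens a comparison theorem of Rivest and Wells (2001) by an integral inequality, to show that $S_\theta$ is strictly decreasing in $\theta$ (their Lemma 2). It then differentiates the integral and lets $t\to0$ to reach a contradiction.

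We keep their limit $t\to0$ but determine the margin first. The margin then cancels from the formula for the observable sub-density, and a single time point determines $\theta$. Neither the integral nor the comparison theorem is needed. The sub-density formula is itself known, being the differential form of the formula of Rivest and Wells, and we include its short proof.

All comparisons refer to the 2022 preprint. The abstract of the journal version (Lo and Wilke, 2024) also announces semiparametric identifiability. We have not had access to the full text of that version or of Wang (2023). We therefore make no claim about the exact assumptions of the former, and the argument of the latter may overlap with ours in the exponential case.

The paper contributes the following. (i) It gives a short proof of the parametric theorem, and shows that the copula is identified even without a parametric copula family. (ii) It gives a counterexample to the semiparametric theorem for every covariate set and every regression coefficient. (iii) It restores the semiparametric conclusion, for a class of copula families that includes Clayton and Frank, when the covariates affect early censoring. (iv) It shows that, with unrestricted censoring and a non-zero regression coefficient, at most two Clayton parameters fit the data.

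Section 2 sets up the model, Section 3 states the results and Section 4 concludes. All proofs are in Supplementary Material S.I and use only elementary calculus.

## 2 The model

We describe in turn the observable quantities, the copula and the margin of interest.

### 2.1 Competing risks

Let $T,C\in[0,\infty)$, $X=\min\{T,C\}$ and $\delta=\mathbb 1\{T<C\}$. The covariates range over $\mathcal Z\subset\mathbb R^k$, and a single point $\mathcal Z$ represents the case without covariates. Write $S(t|z)=\Pr(T>t|z)$ and $R(c|z)=\Pr(C>c|z)$. The law of $(X,\delta)$ given $z$ determines the overall survival function and the sub-density of the first risk,

$$
\pi(t|z)=\Pr(X>t|z),\qquad f(t|z)=\lim_{\epsilon\downarrow0}\epsilon^{-1}\Pr(t<T\le t+\epsilon,\ \delta=1\,|\,z).
$$

Two models are *equivalent* if they give the same law of $(X,\delta)$ for every $z\in\mathcal Z$. We index their unobservable components by $j=1,2$. The functions $\pi$ and $f$ are common to both.

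### 2.2 Copula model

**Assumption 1.**

(i) For each $\theta\in\Theta\subset\mathbb R$, the generator $\phi_\theta:[0,\infty)\to[0,1]$ is continuous, non-increasing and convex, with $\phi_\theta(0)=1$ and $\phi_\theta(\infty)=0$. It has a finite derivative wherever it is positive, one-sided at $0$. Put $q_\theta=-(\phi_\theta^{-1})'$ on $(0,1]$.

(ii) The margins are continuous with $S(0|z)=R(0|z)=1$, and

$$
\Pr(T>t,C>c|z)=\mathcal K_\theta[S(t|z),R(c|z)],\qquad \mathcal K_\theta(s,r)=\phi_\theta\big(\phi_\theta^{-1}(s)+\phi_\theta^{-1}(r)\big), \tag{1}
$$

where $\mathcal K_\theta(s,r)=0$ if $sr=0$.

(iii) $\pi(t|z)<S(t|z)$ whenever $t>0$ and $z\in\mathcal Z$.

(iv) If $\theta_1<\theta_2$, then $q_{\theta_1}/q_{\theta_2}$ is strictly increasing.

This is Assumption 1 of LW without compactness of $\Theta$, second derivatives of $\phi_\theta$, or derivatives in $\theta$. The conditions on the margins in (ii) say that $T$ and $C$ have no atoms. They are implicit in LW, who take the copula to be the distribution function of $(S(T|z),R(C|z))$ and use $\pi(0+|z)=1$ in both identifiability proofs.

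A differentiable convex function has a continuous derivative. Moreover $\phi_\theta'(u)<0$ wherever $\phi_\theta(u)>0$, since otherwise convexity would prevent $\phi_\theta$ from tending to zero. Hence $q_\theta=-1/(\phi_\theta'\circ\phi_\theta^{-1})$ is continuous and positive on $(0,1]$. By the chain rule,

$$
\partial_s\mathcal K_\theta(s,r)=\frac{q_\theta(s)}{q_\theta(\mathcal K_\theta(s,r))}\qquad\text{wherever }\mathcal K_\theta(s,r)>0. \tag{2}
$$

The Clayton family has $\phi_\theta(u)=(1+\theta u)_+^{-1/\theta}$ for $\theta\ge-1$, with $\phi_0(u)=e^{-u}$. Here $q_\theta(s)=s^{-\theta-1}$, and (i) and (iv) hold.

### 2.3 Marginal survival model

As in LW, we assume throughout that

$$
S(t|z)=\exp(-\Lambda(t|z)),\qquad \lambda(t|z)=\partial_t\Lambda(t|z)\in(0,\infty)\quad\text{for all }t>0. \tag{3}
$$

**Lemma 1.** *Let Assumption 1(i) and (ii) hold. At every $t>0$ with $\pi(t|z)>0$,*

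$$
f(t|z)=\lambda(t|z)\,S(t|z)\,\frac{q_\theta(S(t|z))}{q_\theta(\pi(t|z))}. \tag{4}
$$

*In particular,*

$$
f(t|z)/\lambda(t|z)\to1\qquad\text{as }t\downarrow0. \tag{5}
$$

Formula (4) is the density of $T$ multiplied by $\Pr(C>t\,|\,T=t,z)$.

## 3 Identifiability

By (5), the data reveal the latent hazard near the origin, whatever the copula. For the parametric models considered by LW this determines the whole margin. For a semiparametric model it does not.

### 3.1 Parametric model

**Assumption 2 (Parametric model).** The cumulative hazard is $\Lambda(t|z;\chi)$, known up to $\chi\in\mathbb R^p$. If $\chi_1\ne\chi_2$, there is a $z\in\mathcal Z$ at which $\lambda(t|z;\chi_1)/\lambda(t|z;\chi_2)$ does not tend to one as $t\downarrow0$.

Assumption 2 of LW imposes this condition at every $z$, so the next statement contains their Proposition 1.

**Proposition 1.** *Equivalent models that satisfy Assumptions 1 and 2 have the same $\chi$ and the same $\theta$.*

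The proof in Supplementary Material S.I obtains $\chi$ from (5) and then $\theta$ from (4). A few more lines remove the ordering condition, and with it the need for a parametric copula family.

**Corollary 1.** *Equivalent models that satisfy Assumption 1(i)–(iii) and Assumption 2 have the same $\chi$ and the same copula. Here $\Theta$ may be any index set.*

The extra step adapts the argument behind Theorem 2 of Tedesco (2026). There the survival curves of two covariate groups play the roles that $\pi$ and $S$ play here.

### 3.2 Semiparametric PH model

**Assumption 3 (Semiparametric PH model).**

(i) $\Lambda(t|z)=\Lambda_0(t)\exp(z'\beta)$, where $\beta\in\mathbb R^k$ and $\Lambda_0$ are unknown. We write $\lambda_0=\Lambda_0'$.

(ii) $\mathcal Z$ is not contained in an affine hyperplane of $\mathbb R^k$.

For $k=1$, part (ii) asks for two covariate values. Without it, a change in $\beta$ could be absorbed by rescaling $\Lambda_0$. Proposition 2 of LW claims that $\theta$, $\Lambda_0$ and $\beta$ are unique in the PH model. This fails however rich the covariates are.

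**Proposition 2.** *Take the Clayton family with $\Theta=[0,1]$, any $\mathcal Z$ and any $\beta$. Put $a=\exp(z'\beta)$ and $L(t)=e^t-1$. The models*

$$
\begin{aligned}
\theta_1&=0, & S_1(t|z)&=e^{-at}, & R_1(t|z)&=e^{-t-a(L(t)-t)},\\
\theta_2&=1, & S_2(t|z)&=e^{-aL(t)}, & R_2(t|z)&=\frac{1}{1+L(t)e^{aL(t)}}
\end{aligned} \tag{6}
$$

*are equivalent. They satisfy Assumptions 1 and 3(i) above, as well as Assumptions 1 and 3 of LW.*

The first model has independent risks and baseline $t$. The second has Kendall's $\tau=1/3$ and baseline $e^t-1$. No estimator of $\theta$ can be consistent under both. Both margins belong to the family $\lambda(t|z)=ae^{\chi t}$, so the example also shows that the hazard ratio condition in Assumption 2 cannot be omitted.

The gap in LW lies in the second step of their proof. It chooses $t_1$ with $\Lambda_0(t_1)=c$ and treats $S(t_1|z)=\exp(-ce^{z'\beta})$ as common to the two candidate models. But $t_1$ depends on the unknown baseline. In (6) it is $c$ for one model and $\log(1+c)$ for the other.

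The next result recovers what is valid in their argument, again without the comparison theorem. Let $I$ be the set of $t>0$ such that $\pi(t|z)>0$ for some $z$. This is the range of follow-up, and it is $(0,\infty)$ if $\pi$ never vanishes.

**Proposition 3.** *Consider two equivalent models that satisfy Assumptions 1 and 3.*

*(i) They have the same $\beta$.*

*(ii) If $\theta_1=\theta_2$, their baselines $\Lambda_{01}$ and $\Lambda_{02}$ agree everywhere on $I$. If $\theta_1\ne\theta_2$, they agree nowhere on $I$.*

Part (i) and the limit argument for it are in LW. By part (ii), $\theta$ and $\Lambda_0$ on $I$ are identified once $\Lambda_0$ is known at a single point of $I$. A condition on censoring can replace this outside knowledge.

**Assumption 4 (Early censoring).**

(i) Each $q_\theta$ is continuously differentiable on some interval $(1-\epsilon,1]$, and $\kappa(\theta)=-q_\theta'(1)/q_\theta(1)$ is one-to-one on $\Theta$.

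(ii) For some $z_1,z_2\in\mathcal Z$, the ratio $[1-R(t|z_1)]/[1-R(t|z_2)]$ does not tend to one as $t\downarrow0$.

The number $\kappa(\theta)$ is the cross-ratio of Oakes (1989) at the origin. It equals $1+\theta$ for the Clayton and Ali–Mikhail–Haq families and $\theta/(1-e^{-\theta})$ for the Frank family, so (i) holds for all three. Part (ii) holds, for example, if $C$ follows a PH model with a non-zero covariate effect. This includes the Weibull simulation design of LW.

**Proposition 4.** *Let two equivalent models satisfy Assumptions 1, 3 and 4(i), and let at least one of them satisfy Assumption 4(ii). Then they have the same $\theta$, the same $\beta$ and the same $\Lambda_0$ on $I$.*

Thus $R$ still need not be specified, and a binary covariate is enough. Assumption 4(ii) cannot be omitted: both models in (6) satisfy 4(i) and have $1-R(t|z)\sim t$ for every $z$. For the Clayton family, the ambiguity that remains without it is small.

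**Proposition 5 (Clayton copula).** *Under Assumptions 1 and 3 with Clayton generators and $\beta\ne0$, mutually equivalent models take at most two values of $\theta$.*

By Proposition 2, the bound is attained for every $\beta\neq0$.

## 4 Summary and Conclusion

With a parametric margin, identifiability follows from reading the sub-density formula twice. Its limit at the origin gives the margin, and its value at one positive time gives the copula parameter. With a semiparametric PH margin and unrestricted censoring, the regression coefficients are identified, but the dependence and the baseline need not be. They are identified if the baseline is known at one time point or if Assumption 4 holds. We have not examined the large sample theory of LW, beyond observing that consistency in the semiparametric case needs an additional assumption.

---

# SUPPLEMENTARY MATERIAL

## S.I: Proofs

We omit the arguments $t$ and $z$ where no confusion can arise. For two models we write $\phi_j=\phi_{\theta_j}$, $q_j=q_{\theta_j}$ and $\rho=q_1/q_2$.

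**Proof of Lemma 1.** On the event $\{t<T\le t+\epsilon\}$, the inequality $C>t+\epsilon$ implies $\delta=1$, and $\delta=1$ implies $C>t$. So $\Pr(t<T\le t+\epsilon,\delta=1)$ lies between the values at $c=t+\epsilon$ and at $c=t$ of

$$
\Pr(t<T\le t+\epsilon,\ C>c)=\mathcal K_\theta[S(t),R(c)]-\mathcal K_\theta[S(t+\epsilon),R(c)].
$$

By (2), $\partial_s\mathcal K_\theta$ is continuous near $(S(t),R(t))$. By the mean value theorem, both bounds divided by $\epsilon$ therefore tend to $\lambda S\,q_\theta(S)/q_\theta(\pi)$. This is (4). As $t\downarrow0$, both $S$ and $\pi$ tend to one, where $q_\theta$ is continuous and positive. This gives (5). $\square$

**Proof of Proposition 1.** The two models share $f$, so (5) gives $\lambda(t|z;\chi_1)/\lambda(t|z;\chi_2)\to1$ for every $z$. Hence $\chi_1=\chi_2$ by Assumption 2.

The models now share $S$ and $\lambda$ as well. Equating the two versions of (4) and cancelling $\lambda S$ gives

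$$
\rho(\pi(t|z))=\rho(S(t|z))\qquad\text{whenever }t>0\text{ and }\pi(t|z)>0. \tag{7}
$$

Take one such $t$. Since $\pi<S$, the function $\rho$ is not strictly monotone. Hence $\theta_1=\theta_2$ by Assumption 1(iv). $\square$

**Proof of Corollary 1.** Neither $\chi_1=\chi_2$ nor (7) used Assumption 1(iv). Fix $z$ and $s\in(0,1)$. As $\rho$ is continuous, there is a largest $s^*\in[s,1]$ with $\rho(s^*)=\rho(s)$. If $s^*<1$, then $s^*=\pi(t)$ for some $t>0$, because $\pi$ falls continuously from one to zero. By (7), $\rho$ takes the same value at $S(t)>s^*$, a contradiction.

Thus $\rho\equiv\rho(1)$. Integrating $q_1=\rho(1)q_2$ over $[s,1]$ gives $\phi_1^{-1}=\rho(1)\phi_2^{-1}$, and the constant cancels in (1). $\square$

**Proof of Proposition 2.** Both $L(t)$ and $L(t)-t$ increase from zero, so the four margins in (6) are smooth and decrease from one to zero. The copulas are $\mathcal K_0(s,r)=sr$ and $\mathcal K_1(s,r)=(1/s+1/r-1)^{-1}$. We have

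$$
S_1R_1=e^{-t-aL},\qquad \frac1{S_2}+\frac1{R_2}-1=(1+L)e^{aL}=e^{t+aL}.
$$

Both models therefore have $\pi=e^{-t-aL}$, and $\pi<S_2<S_1$ for $t>0$. For Clayton generators, (4) reads

$$
f=\lambda\,\pi\,(\pi/S)^{\theta}. \tag{8}
$$

In the first model this gives $f=a\pi$. In the second it gives $f=ae^t\cdot\pi\cdot e^{-t}=a\pi$.

The function $t\mapsto\Pr(X\le t,\delta=1)$ is locally Lipschitz, since its increments are bounded by those of $1-S_j$. It therefore equals $\int_0^tf$. Together with $\pi$ it determines the law of $(X,\delta)$, so the models are equivalent.

Assumptions 1 and 3(i) are now verified, and we check the additional requirements of LW. The set $\Theta$ is compact, the generators and their inverses are smooth in both arguments, and the baseline hazards $1$ and $e^t$ are positive and finite. The copula-graphic curve of LW is

$$
S_\theta(t|z)=\phi_\theta\Big(\int_0^tq_\theta(\pi)f\,du\Big)=\phi_\theta\Big(a\int_0^te^{\theta(u+aL(u))}\,du\Big).
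$$

It is smooth in $\theta$, and it equals $e^{-at}$ at $\theta=0$ and $e^{-aL(t)}$ at $\theta=1$, as required. $\square$

**Proof of Proposition 3.** (i) By (5), $f(t|z_1)/f(t|z_2)\to\exp((z_1-z_2)'\beta_j)$ for $j=1,2$ and all $z_1,z_2\in\mathcal Z$. The differences $z_1-z_2$ span $\mathbb R^k$, so $\beta_1=\beta_2$.

(ii) Let $t_1\in I$ and choose $z$ with $\pi(t_1|z)>0$. The function $D=\phi_1^{-1}(S_1)-\phi_1^{-1}(S_2)$ is continuous on $[0,t_1]$, with $D(0)=0$. On $(0,t_1)$, formula (4) gives $f>0$ and

$$
D'=q_1(S_1)\lambda_1S_1-q_1(S_2)\lambda_2S_2=f\,q_2(\pi)\,[\rho(\pi)-\rho(S_2)].
$$

If $\theta_1=\theta_2$, then $D'=0$ and $D(t_1)=0$. If $\theta_1\ne\theta_2$, then $D'$ has no zero by Assumption 1(iii) and (iv), so $D(t_1)\neq0$ by Rolle's theorem. By part (i), $D(t_1)=0$ is equivalent to $\Lambda_{01}(t_1)=\Lambda_{02}(t_1)$. $\square$

**Proof of Proposition 4.** By Proposition 3 the models share $\beta$, and it suffices to show that $\theta_1=\theta_2$. Suppose not, so that $d=\kappa(\theta_2)-\kappa(\theta_1)\ne0$. Label the models so that the first satisfies Assumption 4(ii). Put

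$$
G(t|z)=1-R_1(t|z),\qquad b(t)=\log\frac{\lambda_{02}(t)}{\lambda_{01}(t)},\qquad b^*(t)=\sup_{0<u\le t}|b(u)|.
$$

Assumption 1(iii) gives $G>0$ for $t>0$, and (5) gives $b^*(t)\to0$. All limits are for $t\downarrow0$ with $z$ fixed. With $m(s)=\log(sq_2(s))$, equating the two versions of (4) yields

$$
b=[\log\rho(S_1)-\log\rho(\pi)]+[m(S_1)-m(S_2)]. \tag{9}
$$

By (2) and symmetry, $\partial_r\mathcal K_{\theta_1}(s,r)\to1$ as $(s,r)\to(1,1)$. Hence

$$
S_1-\pi=\mathcal K_{\theta_1}(S_1,1)-\mathcal K_{\theta_1}(S_1,R_1)=(1+o(1))\,G.
$$

The derivative of $\log\rho$ is continuous near one and equals $d$ at one. So the first bracket in (9) is $(d+o(1))G$.

The function $m$ is Lipschitz near one. By Cauchy's mean value theorem, there is a $u\in(0,t)$ with

$$
|S_1-S_2|\le e^{z'\beta}\,|\Lambda_{02}(t)-\Lambda_{01}(t)|=e^{z'\beta}\,\Lambda_{01}(t)\,|e^{b(u)}-1|.
$$

Since $\Lambda_{01}(t)\to0$, the second bracket in (9) is $o(1)\,b^*$. We have shown that

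$$
b=(d+o(1))\,G+o(1)\,b^*. \tag{10}
$$

In particular, $|b(u)|\le2|d|G(u|z)+b^*(u)/2$ for all small $u$. Both $G$ and $b^*$ are non-decreasing, so taking the supremum over $u\le t$ gives $b^*\le4|d|G$ for small $t$. Now (10) gives $b(t)/G(t|z)\to d\neq0$ for every $z$. As $b$ does not depend on $z$, it follows that $G(t|z_1)/G(t|z_2)\to1$ for all $z_1,z_2$. This contradicts Assumption 4(ii). $\square$

**Proof of Proposition 5.** Suppose that three equivalent models have $\theta_1<\theta_2<\theta_3$. They share $\beta\ne0$ by Proposition 3, so $a=\exp(z'\beta)$ takes different values at two points of $\mathcal Z$. At both points and for all small $t>0$, (8) gives

$$
\log\frac{f}{a\pi}=\log\lambda_{0j}+a\theta_j\Lambda_{0j}+\theta_j\log\pi,\qquad j=1,2,3. \tag{11}
$$

Let $(w_1,w_2,w_3)=(\theta_3-\theta_2,\ \theta_1-\theta_3,\ \theta_2-\theta_1)$. Then $\sum_jw_jy_j=0$ exactly when the three points $(\theta_j,y_j)$ are collinear. In particular $\sum_jw_j=\sum_jw_j\theta_j=0$. Multiplying (11) by $w_j$ and summing gives

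$$
\sum_jw_j\log\lambda_{0j}+a\sum_jw_j\theta_j\Lambda_{0j}=0.
$$

This holds for two values of $a$, so both sums vanish.

The first sum shows that $\lambda_{0j}(t)=A(t)e^{B(t)\theta_j}$ for some $A(t)>0$ and $B(t)$. By (5), $\lambda_{02}/\lambda_{01}\to1$, so $B(t)\to0$. Differentiating the second sum gives $\sum_jw_j\theta_j\lambda_{0j}=0$, so the points $(\theta_j,\theta_je^{B\theta_j})$ are collinear.

The function $\theta\mapsto\theta e^{B\theta}$ has second derivative $B(2+B\theta)e^{B\theta}$. For small $B\ne0$ it is thus strictly convex or strictly concave on $[\theta_1,\theta_3]$, and its graph has no three collinear points there. Hence $B(t)=0$ for all small $t$, and $\Lambda_{01}=\Lambda_{02}$ near zero. This contradicts Proposition 3(ii). $\square$
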